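# Model-Free Monte Carlo-like Policy Evaluation from Adaptively Collected Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Lipschitz control problems of horizon $T$, Fonteneau, Murphy, Wehenkel and Ernst bounded the bias and variance of an estimator made of $p$ broken trajectories in terms of the $pT$-sparsity of the sample. Their bounds require the state-action pairs of the sample to be fixed independently of the disturbances. We remove this requirement: each pair may depend arbitrarily on all earlier observations. A new estimator, tuned with the ratio of the noise level to the Lipschitz constant of the return, satisfies the same mean squared error bound up to an absolute constant, with the $\nu pT$-sparsity in place of the $pT$-sparsity. On a bounded convex state-action space, $\nu$ depends neither on the dimension nor on the sample size $n$. It is logarithmic in the factor by which the closed loop amplifies errors. On any bounded space, $\nu=O(\log n)$ suffices. Without tuning, an iterated logarithm appears, and we prove that it cannot be avoided.

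**Keywords:** reinforcement learning, policy evaluation, Monte Carlo estimation, adaptive data

## 1 Introduction

When experiments are costly or dangerous, a control policy has to be assessed from transitions that are already on record. The model-free Monte Carlo (MFMC) estimator of Fonteneau et al. (2010) assembles such transitions into $p$ broken trajectories of length $T$. Under Lipschitz assumptions, their two main theorems give a root mean squared error of order
$$\sigma/\sqrt p+C\,\alpha_{pT}.$$
Here $\sigma^2$ is the variance of the return, $C$ is an explicit function of $T$ and the Lipschitz constants, and $\alpha_{pT}$ measures the sparsity of the sample.

These theorems treat the state-action pairs as fixed before any disturbance is drawn. This excludes data recorded along trajectories, where each state depends on the previous disturbance. It also excludes data gathered by a learning agent. The restriction is essential: without it, the MFMC estimator can have a constant bias however small the sparsity is (Section 5).

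We prove a bound of the same form for every adaptive protocol, with no further assumption on the control problem. The constants are larger, one parameter is tuned with $\sigma/C$, and $\alpha_{pT}$ becomes $\alpha_{\nu pT}$. For example, if the state-action space is convex and the closed-loop Lipschitz constant is at most $1/2$, then $\nu=10$ works for every dimension, horizon and sample size. The main tool is a relative entropy inequality. It shows that, after shuffling, the disturbances met along the broken trajectories are nearly independent, even if the protocol was designed to bias them.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 gives the estimator and its guarantees, and Section 5 works out two examples. The theorems are proved in the Appendix.

## 2 Related Work

The closest results are those of Fonteneau et al. (2010, 2013), recalled in Section 4.1. Giegrich et al. (2023) pointed out their independence requirement. They proved that a nearest neighbor resampling estimator is consistent for independent episodes of a fixed behavior policy, without giving a rate. Nearest neighbor Q-learning has been analyzed along one trajectory under covering time or mixing conditions (Shah & Xie, 2018; Zhao & Lai, 2023).

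For adaptive data, Madhow et al. (2023) treat policy evaluation in finite problems. In metric spaces, analyses of online algorithms handle adaptivity through bounded rewards and covering numbers (Sinclair et al., 2020; Domingues et al., 2020). Haußmann et al. (2026) study fitted Q-iteration under a smoothed coverage condition. Our bounds are stated in terms of the realized sparsity and need only a finite variance of the return. In the convex case they involve no covering number. That nearest neighbor rules can fail under adaptive sampling is known (Bhattacharjee et al., 2025).

Several ingredients come from elsewhere. Replaying transitions from shuffled queues was proposed for finite problems by Mandel et al. (2016), and Lemma A.2 is the usual "tape" argument (see Madhow et al., 2023). Subsampling as a defense against adaptivity is studied by Blanc et al. (2021), Blanc (2023) and Blanc & Valiant (2024). Russo & Zou (2016) control selection bias by relative entropy, and Marton (1986) obtains tail bounds by conditioning on the bad event. Medians over all rearrangements of a sample go back to Hodges & Lehmann (1963); see also Minsker (2023). Our lower bound is in the spirit of Farrell (1964).

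## 3 Problem statement

The system is $x_{t+1}=f(x_t,u_t,w_t)$, with rewards $\rho(x_t,u_t,w_t)$, for $t=0,\dots,T-1$. States and actions lie in bounded subsets $\mathcal X$ and $\mathcal U$ of normed spaces. The disturbances are unobserved and i.i.d. with law $\mu$ on a standard Borel space. All maps are measurable, and $f$, $\rho$ and $\mu$ are unknown.

Fix an initial state $x_0$ and a policy $u_t=h(t,x_t)$. Let $R(w_0,\dots,w_{T-1})$ be the sum of the rewards. We want to estimate $J=\mathbb E[R]$, and we assume that $\sigma^2=\operatorname{Var}[R]$ is finite.

We equip $\mathcal Z=\mathcal X\times\mathcal U$ with the distance $\Delta((x,u),(x',u'))=\|x-x'\|+\|u-u'\|$, and write $B(z,s)$ for the closed balls of $\mathcal Z$. As in Fonteneau et al. (2010), we assume that, for all values of the arguments,
$$\|f(z,w)-f(z',w)\|\le L_f\Delta(z,z'),\qquad |\rho(z,w)-\rho(z',w)|\le L_\rho\Delta(z,z'),$$
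$$\|h(t,x)-h(t,x')\|\le L_h\|x-x'\|.$$
We set
$$\Lambda=L_f(1+L_h),\qquad S=\sum_{i=0}^{T-1}\Lambda^i,\qquad C=L_\rho\sum_{t=0}^{T-1}\sum_{i=0}^{t}\Lambda^i .$$

The sample consists of $n$ transitions $(z^l,r^l,y^l)$, listed in order of collection, where $r^l=\rho(z^l,w^l)$ and $y^l=f(z^l,w^l)$. It comes from an **adaptive protocol**, which means that there is a filtration $(\mathcal G_l)$ such that:

- $z^l$ is $\mathcal G_{l-1}$-measurable;
- $w^l$ is $\mathcal G_l$-measurable, is independent of $\mathcal G_{l-1}$, and has law $\mu$.

The protocol is unknown and may depend on the system and on $h$. The definition covers fixed designs, episodes, a single trajectory and any learning agent.

The $k$-sparsity $\alpha_k$ is the supremum, over $z\in\mathcal Z$, of the distance from $z$ to its $k$-th nearest neighbor among $z^1,\dots,z^n$. It is now a random variable. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

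## 4 A shuffled Monte Carlo-like estimator of $J$

Section 4.1 recalls the MFMC estimator, Section 4.2 defines ours, and Section 4.3 analyzes it.

### 4.1 The MFMC estimator

The MFMC estimator extends a broken trajectory with the unused transition nearest to the current state-action pair. When $z^1,\dots,z^n$ are deterministic, Theorems 4.1 and 4.2 of Fonteneau et al. (2010) state that
$$|\text{bias}|\le C\alpha_{pT},\qquad \text{variance}\le\big(\sigma/\sqrt p+2C\alpha_{pT}\big)^2. \tag{1}$$

An adaptive protocol can interfere in two ways. First, it can influence which transition is nearest after seeing the disturbances. Using cells fixed in advance prevents this. Second, it can place a pair inside its cell so that the next state leads to a neighboring cell whose disturbances are already known to be favorable. This steering has no counterpart in finite problems with exact matching, and shuffling is what controls it.

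### 4.2 The shuffled estimator

The construction has parameters $a\ge1$, an integer $k\ge pT$ and a radius $\varepsilon>0$. A set is *$s$-separated* if its pairwise distances are strictly larger than $s$.

Independently of the sample, fix a maximal $2a\varepsilon$-separated set $\mathcal C\subset\mathcal Z$ of *centers*. Every point of $\mathcal Z$ is within $2a\varepsilon$ of a center, and the *cells* $B(c,a\varepsilon)$ are disjoint. Let $M_c\ge 1$ be the supremum of the sizes of the $2\varepsilon$-separated subsets of $B(c,(a-1)\varepsilon)$.

We call $\varepsilon$ *feasible* if $k\sum_cM_c\le n$, which is a deterministic condition. We call it *full* if the cell of every center $c$ contains at least $kM_c$ of the pairs $z^l$. A full radius is feasible.

For a full radius, write the first $kM_c$ transitions of the cell of $c$ in a *table* with $M_c$ rows and $k$ columns. An *arrangement* $\pi$ consists of one permutation of the entries of each table. Figure 1 defines an estimate $\mathfrak M(\varepsilon,\pi)$.

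> Permute the tables according to $\pi$.
>
> For $i=1,\dots,p$, set $\hat x=x_0$ and, for $t=0,\dots,T-1$:
> 1. Set $j=(i-1)T+t+1$.
> 2. Let $c_j$ be the center nearest to $(\hat x,h(t,\hat x))$, with ties broken in a fixed order.
> 3. Read the transition $(z,r,y)$ in row 1, column $j$ of the table of $c_j$.
> 4. Add $r$ to the return $\hat R_i$ (initially 0), and set $\hat x=y$.
>
> Output $\mathfrak M(\varepsilon,\pi)=\frac1p\sum_i\hat R_i$.

*Fig. 1 – Building $p$ broken trajectories from one arrangement.*

Given $\varepsilon_0>0$, let $\varepsilon_i=2^i\varepsilon_0$ and let $\hat\imath$ be the smallest $i\ge0$ for which $\varepsilon_i$ is full. By Lemma A.1, it exists whenever $k\le n$. Our estimator is the lower median over all arrangements:
$$\hat J=\operatorname{median}_\pi\ \mathfrak M(\varepsilon_{\hat\imath},\pi).$$
The remark after Lemma A.5 treats its approximation by a few random arrangements.

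### 4.3 Analysis of the shuffled estimator

**Choice of the parameters.** In Theorems 4.1 to 4.3, the pair $(a,\ell)$ is taken from any applicable line of the following table.

| State-action space | $a$ | $\ell$ |
|---|---|---|
| convex, of any dimension | 5 | $\lceil\log_2(3S)\rceil$ |
| contained in a space of dimension $d\ge 1$ | 1 | $\lceil d\log(1+3S)\rceil$ |
| arbitrary | 1 | $\lceil\log n\rceil$ |

We choose an integer $\nu\ge2\ell+4$, set $k=\nu pT$, and assume that $k\le n$. In all cases $\ell\ge2$, so $\nu\ge8$. In the convex case, the smallest allowed $\nu$ is bounded in $T$ if $\Lambda<1$ and is of order $\log T$ if $\Lambda=1$. If $\Lambda>1$ it is linear in $T$, while $C$ is exponential in $T$.

**Error under an adaptive protocol.** Our main result is proved in Appendix A.

**Theorem 4.1 (Error of the shuffled estimator).** *For every adaptive protocol and every $\varepsilon_0>0$, we have $\varepsilon_{\hat\imath}\le\max(\varepsilon_0,2\alpha_{\nu pT})$ and*
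$$|\hat J-J|\le 3aC\,\varepsilon_{\hat\imath}+(1+\hat\imath)^{2/\nu}\,\xi,$$
*where $\xi\ge0$ is a random variable such that*
$$\mathbb P\big(\xi>s\,\sigma/\sqrt p\big)\le(6/s)^\nu\qquad\text{for all }s>0.$$

In particular, $\xi\le17\sigma/\sqrt p$ with probability at least $1-e^{-\nu}$, although the return is only assumed to have a finite variance.

**Bias and variance.** The next theorem is the counterpart of (1). It is proved in Appendix B, together with Theorems 4.3 and 4.4.

**Theorem 4.2 (Bias and variance of the shuffled estimator).** *For every adaptive protocol and every $\varepsilon_0>0$,*
$$\sqrt{\text{bias}^2+\text{variance}}=\|\hat J-J\|_2\le\Big(3aC+\frac{8\sigma}{\varepsilon_0\sqrt p}\Big)\big(\varepsilon_0+2\|\alpha_{\nu pT}\|_2\big).$$
*If $\sigma,C>0$ and $\varepsilon_0=\sigma/(C\sqrt p)$, then*
$$\|\hat J-J\|_2\le(3a+8)\Big(\frac{\sigma}{\sqrt p}+2C\|\alpha_{\nu pT}\|_2\Big).$$

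Positive upper bounds on $\sigma$ and $C$ may replace them in both the choice of $\varepsilon_0$ and the conclusion.

**Comparison with model-based Monte Carlo.** One random arrangement approximately reproduces the joint law of $p$ simulated returns.

**Theorem 4.3 (Law of the broken trajectories).** *Fix a feasible radius $\varepsilon$, and draw $\pi$ uniformly and independently of the sample. For every adaptive protocol there are disturbance sequences $\Omega^1,\dots,\Omega^p$ of length $T$, on an enlarged probability space, such that*
$$\mathrm{KL}\big(\operatorname{law}(\Omega^1,\dots,\Omega^p)\,\big\|\,\mu^{\otimes pT}\big)\le\frac{2(\ell+1)}{\nu-2}$$
*and, whenever $\varepsilon$ is full, $|\hat R_i-R(\Omega^i)|\le3aC\varepsilon$ for all $i$.*

**Fixed designs.** In the setting of (1), shuffling is unnecessary. At the price of a factor 3 in the bias, the whole variance bound then carries the factor $1/p$.

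**Theorem 4.4 (Variance for a fixed design).** *Let $z^1,\dots,z^n$ be deterministic, and take $a=1$, $k=pT\le n$ and any positive $\varepsilon\ge\alpha_{pT}$. Then $\mathfrak M(\varepsilon,\mathrm{id})$ has absolute bias at most $3C\varepsilon$ and variance at most $(\sigma+3C\varepsilon)^2/p$.*

**The cost of not knowing $\sigma/C$.** Take $\varepsilon_0=2^{-I}\operatorname{diam}\mathcal Z$ for an integer $I\ge 0$, and $\nu\ge2\log(1+I)$. Then $\hat\imath\le I$, so the factor $(1+\hat\imath)^{2/\nu}$ in Theorem 4.1 is at most $e$. This choice uses neither $\sigma$ nor $L_\rho$, and it increases $\nu$ by a term of order $\log\log(\operatorname{diam}\mathcal Z/\varepsilon_0)$. For fixed designs, (1) has no such cost. For adaptive protocols it is necessary, as we prove in Appendix C.

**Theorem 4.5 (An iterated logarithm is necessary).** *Let $K,k\ge1$ and $I\ge2$ be integers, and let $n=k\sum_{i=1}^I(4K)^i$. Take $T=1$, $\mathcal X=\{0\}$, $\mathcal U=[0,1]$ and $h=0$. For every estimator $\tilde J$ that depends only on the sample and on independent randomness, there are a Lipschitz reward function with $\sigma=1$ and an adaptive protocol with $\alpha_k\ge(4K)^{-I}$ such that*
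$$\mathbb P\Big(|\tilde J-J|\ge KC\alpha_k+\sqrt{\frac{\log I}{128\,Kk}}\Big)\ge\frac18 .$$

For fixed $K$, Theorem 4.1 matches this order. Take $\varepsilon_0=(4K)^{-I}$, $\nu$ of order $\log I$ and, provided $k\ge\nu$, $p=\lfloor k/\nu\rfloor$. When $\alpha_k\ge\varepsilon_0$, the error is at most $30C\alpha_k$ plus a term of order $\sqrt{(\log I)/k}$.

## 5 Illustration

We give two analytical examples.

**A protocol that defeats the MFMC estimator.** This example uses the classical bisection adversary (compare Bhattacharjee et al., 2025). Take $T=1$, $\mathcal X=\{0\}$, $\mathcal U=[0,1]$, $h=0$ and $\rho(x,u,w)=w$, with $w$ uniform on $\{-1,1\}$. Then $J=0$, $\sigma=1$ and $C=0$.

Fix an integer $N\ge1$ and start from the interval $[0,1/N]$. Repeat $8p$ times: sample the midpoint, then keep the upper half if the reward is $+1$ and the lower half otherwise. Finally, sample each of $1/N,2/N,\dots,1$ exactly $8p$ times, so that $\alpha_{8p}\le1/N$.

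The midpoints with reward $+1$ are closer to 0 than all other points of the sample. By Hoeffding's inequality, there are at least $p$ of them with probability at least $1-e^{-2p}$. The MFMC estimator therefore has bias at least $1-2e^{-2p}$ for every $N$, whereas (1) would give zero. With $\varepsilon_0=1$ and $\nu=8$, Theorem 4.2 gives $\|\hat J-J\|_2\le8(1+2/N)/\sqrt p$.

**An agent that keeps exploring.** Let $\mathcal Z$ be convex. Suppose that, for some $\gamma,d>0$ and some integer $\tau\ge2$,
$$\mathbb P\big(z^l\in B(z,s)\mid\mathcal G_{l-\tau}\big)\ge\gamma s^d\qquad\text{for all }z\in\mathcal Z,\ 0<s\le1,\ l\ge\tau .$$
The agent may otherwise change its behavior arbitrarily.

Take $\varepsilon_0=n^{-1/(d+2)}$, $N=\gamma\lfloor n/\tau\rfloor\varepsilon_0^d$ and $p=\lfloor N/(2\nu T)\rfloor$, for $n$ large. A maximal $\varepsilon_0$-separated set has at most $2^d/(\gamma\varepsilon_0^d)$ points, since the balls of radius $\varepsilon_0/2$ around them are disjoint. The number of visits to a ball of radius $\varepsilon_0$ stochastically dominates a binomial variable of mean $N$. Chernoff's bound gives
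$$\mathbb P(\alpha_{\nu pT}>2\varepsilon_0)\le2^d\gamma^{-1}\varepsilon_0^{-d}e^{-N/8}.$$
With the other parameters fixed, $N$ and $p$ are of order $\varepsilon_0^{-2}$. Since $\mathcal Z$ is bounded, Theorem 4.2 yields $\|\hat J-J\|_2=O(n^{-1/(d+2)})$, with no logarithmic factor.

## 6 Conclusions

Sparsity-based guarantees for broken trajectories do not require the state-action pairs to be fixed in advance. Fixed cells, shuffling and a median extend them to all adaptive protocols, at the cost of absolute constants and a factor $\nu$ in the sparsity index. If $\sigma/C$ is unknown, an iterated logarithm is added, and it is already necessary for $T=1$.

We have not optimized the constants. We do not know whether $\nu$ must grow with $S$, or whether it can be made independent of both the dimension and $n$ without convexity.

## Appendix

## A Proof of Theorem 4.1

The proof rests on five lemmas, of which Lemma A.4 is the central one.

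**Lemma A.1 (Geometry of the cells).** *If $\alpha_k\le\varepsilon$, then $\varepsilon$ is full. Moreover, if $\varepsilon$ is feasible and $(a,\ell)$ is chosen as in Section 4.3, then*
$$\sum_{c\in\mathcal C\cap B(z,3aS\varepsilon)}e^{-\ell M_c}\le1\qquad\text{for all }z\in\mathcal Z. \tag{2}$$

**Proof of Lemma A.1.** The balls of radius $\varepsilon$ around a $2\varepsilon$-separated subset of $B(c,(a-1)\varepsilon)$ are disjoint and lie in the cell of $c$. If $\alpha_k\le\varepsilon$, each contains at least $k$ pairs. This proves the first claim.

If $a=1$, then $M_c=1$, and (2) says that $B(z,3S\varepsilon)$ contains at most $e^\ell$ centers. By feasibility there are at most $n$ centers. In dimension $d$, the balls of radius $\varepsilon$ around the centers of $B(z,3S\varepsilon)$, taken in the ambient space, are disjoint and lie in a ball of radius $(3S+1)\varepsilon$. Comparing volumes bounds their number by $(1+3S)^d$.

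Now let $\mathcal Z$ be convex and $a=5$. For $c\in\mathcal C$ and $s\ge4\varepsilon$, the map $y\mapsto c+(4\varepsilon/s)(y-c)$ sends $B(c,s)$ into $B(c,4\varepsilon)$. It turns $(s/2)$-separated sets into $2\varepsilon$-separated sets. Hence every $(s/2)$-separated subset of $B(c,s)$ has at most $M_c$ points.

Let $\mathcal C_M$ be the set of centers in $B(z,15S\varepsilon)$ with $M_c=M$. For $c\in\mathcal C_M$ and $s\ge4\varepsilon$, a maximal $(s/2)$-separated subset of $\mathcal C_M\cap B(c,s)$ gives a cover of this set by at most $M$ balls of radius $s/2$ centered in $\mathcal C_M$.

If $\mathcal C_M$ is not empty, it lies in a ball of radius $30S\varepsilon$ around one of its points. Halve the radius $\ell=\lceil\log_2(3S)\rceil$ times. Each radius that is halved exceeds $10\varepsilon$, and the final radius is at most $10\varepsilon$. Since centers are $10\varepsilon$-separated, each final ball contains only one center, so $|\mathcal C_M|\le M^\ell$. The sum in (2) is therefore at most
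$$\sum_{M\ge1}(Me^{-M})^\ell\le\sum_{M\ge1}Me^{-M}=\frac{e}{(e-1)^2}<1.\qquad\blacksquare$$

In Lemmas A.2 to A.5 we fix a feasible radius $\varepsilon$. For the analysis only, we continue the protocol after time $n$ by sampling each center $c$ exactly $kM_c$ times, with fresh disturbances. The tables are then always filled, and they are unchanged if $\varepsilon$ was full. Let $\mathcal D$ denote all the pairs and disturbances of this completed sample. The arrangement $\pi$ is uniform and independent of $\mathcal D$.

**Lemma A.2 (Law of the tables).** *The disturbances in the slots of the tables are i.i.d. with law $\mu$, both before and after applying $\pi$.*

**Proof of Lemma A.2.** Attach to each slot $o$ a bounded measurable function $g_o$ with $\int g_o\,d\mu=1$, and let $w_o$ be the disturbance stored there before shuffling. The slot filled by transition $l$, if any, is determined by $z^1,\dots,z^l$, so it is $\mathcal G_{l-1}$-measurable. The product of the $g_o(w_o)$ over the slots filled by time $l$ is thus a martingale.

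All slots are filled by a deterministic time, so $\mathbb E\prod_og_o(w_o)=\prod_o\int g_o\,d\mu$. By multilinearity, this identity extends to all bounded measurable $g_o$. Finally, an independent permutation preserves the product law. $\blacksquare$

Let $m=pT$. Let $\omega_j$ be the disturbance of the transition read at step $j$, and write $\Omega=(\omega_1,\dots,\omega_m)=(\Omega^1,\dots,\Omega^p)$.

**Lemma A.3 (Tracking a true trajectory).** *For every $i$, $|\hat R_i-R(\Omega^i)|\le3aC\varepsilon$. Moreover, $c_j$ belongs to a nonempty set $\mathcal N_j\subset\mathcal C$ that depends only on $\omega_1,\dots,\omega_{j-1}$ and satisfies $\sum_{c\in\mathcal N_j}e^{-\ell M_c}\le1$.*

**Proof of Lemma A.3.** Fix $i$, and let $\zeta_t$ be the state-action pair at time $t$ of the true system controlled by $h$ and driven by $\Omega^i$. Let $e_t$ be the distance from $\zeta_t$ to the pair of the transition read at stage $t$, and set $e_{-1}=0$.

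The two trajectories use the same disturbances, so the query $(\hat x,h(t,\hat x))$ is within $\Lambda e_{t-1}$ of $\zeta_t$. Consequently
$$\Delta(c_j,\zeta_t)\le2a\varepsilon+\Lambda e_{t-1},\qquad e_t\le3a\varepsilon+\Lambda e_{t-1}.$$
By induction, both quantities are at most $3a\varepsilon(1+\Lambda+\dots+\Lambda^t)$. The returns differ by at most $L_\rho\sum_te_t\le3aC\varepsilon$.

Take $\mathcal N_j=\mathcal C\cap B(\zeta_t,3aS\varepsilon)$. The pair $\zeta_t$ depends only on earlier disturbances, and (2) applies. $\blacksquare$

**Lemma A.4 (Shuffling limits steering).** *For every event $A$ determined by $\mathcal D$, with probability $\beta>0$,*
$$\mathrm{KL}\big(\operatorname{law}(\Omega\mid A)\,\big\|\,\mu^{\otimes m}\big)\le\frac{2(\ell+1)}{\nu-2}+\frac1\nu\log\frac1\beta .$$

**Proof of Lemma A.4.** We work conditionally on $A$. The arrangement is still uniform and independent of $\mathcal D$.

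For a vector $H$ of disturbances, let $D(H)$ be the relative entropy of its law with respect to the corresponding power of $\mu$. When $D(H)$ is finite, set $D(V\mid H)=D(H,V)-D(H)$. By the chain rule, this is the relative entropy of the law of $(H,V)$ with respect to that of $(H,\tilde V)$, where $\tilde V$ consists of fresh i.i.d. disturbances.

We use two standard forms of the Donsker–Varadhan formula. First, for bounded $Y$,
$$\mathbb E\,Y(H,V)\le D(V\mid H)+\log\mathbb E\,e^{Y(H,\tilde V)}. \tag{3}$$
Second, for a single disturbance $\omega$,
$$D(\omega\mid H)=\sup_\varphi\mathbb E\,\varphi(H,\omega), \tag{4}$$
where $\varphi$ ranges over the bounded functions such that $\int e^{\varphi(\cdot,w)}\mu(dw)=1$ identically.

Let $W_v$ collect the disturbances in column $v$ of all the shuffled tables. Set $\lambda=\ell+1$, $\kappa=k^{-1}\log(1/\beta)$ and
$$F(j,v)=D(\omega_1,\dots,\omega_j,W_{v+1},\dots,W_k).$$
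We prove by induction on $j$ that
$$F(j,v)\le\frac{2\lambda j}{v-2j}+(k-v+j)\kappa\qquad\text{for }0\le j\le m,\quad 2j<v\le k. \tag{5}$$
The lemma is the case $j=m$, $v=k=\nu m$.

*Basis: $j=0$.* By Lemma A.2, the conditional law of $(W_1,\dots,W_k)$ has density at most $1/\beta$ with respect to the product law. Thus $D(W_1,\dots,W_k)\le k\kappa$.

The columns are exchangeable because $\pi$ is uniform. By convexity of relative entropy, conditioning on one more column cannot decrease $D(\,\cdot\mid\cdot\,)$. The increments $D(W_{v+1}\mid W_1,\dots,W_v)$ are therefore nondecreasing in $v$ (this is Han's argument). It follows that any $k-v$ columns have relative entropy at most $(k-v)\kappa$.

*Induction step.* Let $j\ge1$, $s=v-2j\ge1$ and $b=\lceil s/2\rceil$. Then $v-b\ge2j$. Set
$$H=(\omega_1,\dots,\omega_{j-1},W_{v+1},\dots,W_k),\qquad V=(W_{v-b+1},\dots,W_v).$$
We have $D(H)=F(j-1,v)$ and $D(H,V)=F(j-1,v-b)$. The induction hypothesis applies to both, so both are finite.

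Take $\varphi$ as in (4). For each center $c$, let $\Sigma_c$ be the sum of $\varphi(H,w)$ over the $bM_c$ entries $w$ of $V$ that belong to the table of $c$.

Condition on $\mathcal D$ and on which transition occupies each slot of the columns $1,\dots,j-1$ and $v+1,\dots,k$. This determines $H$ and $c_j$. The remaining transitions of each table are uniformly arranged over the columns $j,\dots,v$. So $\omega_j$ has the same conditional law as each entry of $V$ in the table of $c_j$, and
$$b\,\mathbb E\,\varphi(H,\omega_j)=\mathbb E\big[\Sigma_{c_j}/M_{c_j}\big]\le\mathbb E\,Y,\qquad\text{where } Y=\max_{c\in\mathcal N_j}\Sigma_c/M_c. \tag{6}$$

By Lemma A.3, $\mathcal N_j$ is a function of $H$, so $Y$ is a bounded function of $(H,V)$. Since $e^x\le1+e^{Mx}$ for all real $x$ and all $M\ge1$,
$$e^{Y-\ell}\le1+\sum_{c\in\mathcal N_j}e^{\Sigma_c-\ell M_c}.$$
When $V$ is replaced by $\tilde V$, each $e^{\Sigma_c}$ has conditional mean 1 given $H$. Lemma A.3 then gives $\mathbb E\,e^{Y(H,\tilde V)}\le2e^\ell\le e^\lambda$.

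Combining this with (3), (4) and (6), we obtain $b\,D(\omega_j\mid H)\le D(V\mid H)+\lambda$. Equivalently,
$$F(j,v)\le\Big(1-\frac1b\Big)F(j-1,v)+\frac1bF(j-1,v-b)+\frac\lambda b .$$

Insert the induction hypothesis. The terms in $\kappa$ add up to $(k-v+j)\kappa$. The terms in $\lambda$ add up to
$$\frac{2\lambda(j-1)}{s+2}\Big(1+\frac1{s+2-b}\Big)+\frac\lambda b\le\frac{2\lambda(j-1)}{s+2}\Big(1+\frac2s\Big)+\frac{2\lambda}s=\frac{2\lambda j}{s},$$
because $b\ge s/2$ and $s+2-b\ge s/2$. This proves (5). $\blacksquare$

For $s>0$, call an arrangement *$s$-bad* if $|\mathfrak M(\varepsilon,\pi)-J|>3aC\varepsilon+s\sigma/\sqrt p$.

**Lemma A.5 (Few arrangements are bad).** *For $0<q\le1$ and $s>0$, the probability that at least a fraction $q$ of the arrangements are $s$-bad is at most $(2e/s^{2q})^\nu$.*

**Proof of Lemma A.5.** Let $A$ be this event and $\beta$ its probability. We may assume that $\beta>0$ and $s>1$. Let $E$ be the set of disturbance vectors such that
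$$\Big|\frac1p\sum_iR(\Omega^i)-J\Big|>\frac{s\sigma}{\sqrt p}.$$
Chebyshev's inequality gives $\mu^{\otimes m}(E)\le s^{-2}$, and Lemma A.3 gives $\mathbb P(\Omega\in E\mid A)\ge q$.

Apply the data processing inequality to the indicator of $E$, and bound the binary entropy by $\log2$. Together with Lemma A.4 and $\nu\ge2\ell+4$, this gives
$$2q\log s-\log2\le\mathrm{KL}\big(\operatorname{law}(\Omega\mid A)\,\|\,\mu^{\otimes m}\big)\le1+\frac1\nu\log\frac1\beta .$$
Solving for $\beta$ proves the lemma. $\blacksquare$

*Remark.* Take $q=1/4$ and apply Hoeffding's inequality. At a fixed radius, the median over $N$ independent random arrangements is within $3aC\varepsilon+s\sigma/\sqrt p$ of $J$ whenever $\varepsilon$ is full, outside an event of probability at most $(2e/\sqrt s)^\nu+e^{-N/8}$.

**Proof of Theorem 4.1.** If $\hat\imath\ge1$, then $\varepsilon_{\hat\imath-1}$ is not full, so $\varepsilon_{\hat\imath-1}<\alpha_k$ by Lemma A.1. Hence $\varepsilon_{\hat\imath}\le\max(\varepsilon_0,2\alpha_k)$.

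If $\varepsilon_i$ is full, set
$$\xi_i=\big(|\operatorname{median}_\pi\mathfrak M(\varepsilon_i,\pi)-J|-3aC\varepsilon_i\big)_+ ,$$
and otherwise set $\xi_i=0$. This variable depends only on the original sample. If $\xi_i>s\sigma/\sqrt p$, at least half of the arrangements at radius $\varepsilon_i$ are $s$-bad. Lemma A.5 with $q=1/2$ bounds the probability of this event by $(2e/s)^\nu$.

Let $\xi=\sup_{i\ge0}(1+i)^{-2/\nu}\xi_i$. The error bound holds by the definition of $\xi$. Since $\nu\ge8$,
$$\mathbb P\big(\xi>s\sigma/\sqrt p\big)\le\Big(\frac{2e}s\Big)^\nu\sum_{i\ge0}\frac1{(1+i)^2}=\frac{\pi^2}6\Big(\frac{2e}s\Big)^\nu\le\Big(\frac6s\Big)^\nu.\qquad\blacksquare$$

## B Proofs of Theorems 4.2, 4.3 and 4.4

**Proof of Theorem 4.2.** Integrating the tail bound of Theorem 4.1 gives
$$\mathbb E\,\xi^4\le\frac{\nu}{\nu-4}\Big(\frac{6\sigma}{\sqrt p}\Big)^4,$$
so $\|\xi\|_4\le8\sigma/\sqrt p$. Let $G=\varepsilon_{\hat\imath}/\varepsilon_0=2^{\hat\imath}\ge1$. Then $(1+\hat\imath)^{2/\nu}\le G^{1/2}$, and the Cauchy–Schwarz inequality gives
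$$\|\xi G^{1/2}\|_2\le\|\xi\|_4\,\|G\|_2^{1/2}\le\|\xi\|_4\,\|G\|_2 .$$
Therefore
$$\|\hat J-J\|_2\le\Big(3aC+\frac{8\sigma}{\varepsilon_0\sqrt p}\Big)\|\varepsilon_{\hat\imath}\|_2 .$$
It remains to use $\varepsilon_{\hat\imath}\le\varepsilon_0+2\alpha_{\nu pT}$. $\blacksquare$

**Proof of Theorem 4.3.** Apply Lemma A.3, and Lemma A.4 with $\beta=1$. $\blacksquare$

**Proof of Theorem 4.4.** The radius is full by Lemma A.1, and the indices stored in the tables are deterministic. The center $c_j$ is determined by the columns before column $j$, so the $\omega_j$ are i.i.d. with law $\mu$.

The first bound of Lemma A.3 does not use the conditions on $\ell$ and $\nu$, and gives $|\hat R_i-R(\Omega^i)|\le3C\varepsilon$. Thus $\hat R_i$ has absolute bias at most $3C\varepsilon$ and standard deviation at most $\sigma+3C\varepsilon$. The $\hat R_i$ are functions of disjoint sets of columns, so they are independent. $\blacksquare$

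## C Proof of Theorem 4.5

Let $\Theta=4K$ and $\theta=\sqrt{(\log I)/(2k\Theta)}$. The square root in the theorem equals $\theta/4$. We use rewards $g(u)+w$, with $w$ standard normal, where $g$ is either zero or one of
$$g_i(u)=\theta\,(1-\Theta^{i-1}u)_+,\qquad i=1,\dots,I.$$

*Round $i$* samples each point $j\Theta^{-i}$, for $j=1,\dots,\Theta^i$, exactly $k$ times. Our protocols run the rounds in order, stop after some round $i\le I$, and take all remaining samples at $u=1$. Then $\alpha_k=\Theta^{-i}$. The function $g_i$ vanishes at $u=1$ and at all points of the rounds before round $i$.

Suppose that $\tilde J$ contradicts the theorem. Consider $g_i$ with the protocol that always stops after round $i$. Here $J=\theta$ and $KC\alpha_k=\theta/4$, so $\mathbb P(\tilde J\le\theta/2)<1/8$.

Let $\phi_i$ be the conditional probability that $\tilde J>\theta/2$, given the rewards of rounds $1,\dots,i$, when the protocol stops after round $i$. It is the same function under $g_i$ and under $g=0$, since both vanish at $u=1$. By Markov's inequality, the event $A_i=\{\phi_i\ge1/2\}$ has probability at least $3/4$ under $g_i$.

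Let $Q_0$ be the law of the rewards of all $I$ rounds when $g=0$. Let $Q_i$ be obtained from $Q_0$ by shifting the rewards of round $i$, and only those, by $g_i$. The event $A_i$ depends only on the first $i$ rounds, so $Q_i(A_i)\ge3/4$. The mixture $\bar Q=\frac1I\sum_{i=1}^IQ_i$ therefore satisfies $\bar Q(\bigcup_iA_i)\ge3/4$.

Fewer than $k\Theta$ rewards are shifted in round $i$, each by at most $\theta$. Under $Q_0$, the likelihood ratios $dQ_i/dQ_0$ are thus independent, with mean 1 and second moment at most $e^{k\Theta\theta^2}=\sqrt I$. Hence $\chi^2(\bar Q\|Q_0)\le I^{-1/2}\le1$, and the total variation distance between $\bar Q$ and $Q_0$ is at most $1/2$. It follows that $Q_0(\bigcup_iA_i)\ge1/4$.

Finally, take $g=0$, so that $J=C=0$. Use the adaptive protocol that stops after the first round $i$ at which $A_i$ occurs, or after round $I$ if there is none. Then $\mathbb P(\tilde J>\theta/2)\ge\frac14\cdot\frac12=\frac18$. This instance satisfies the conclusion of the theorem, which is a contradiction. $\blacksquare$

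## References

- Bhattacharjee R., So G. & Dasgupta S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*.
- Blanc G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.
- Blanc G., Lange J., Malik A. & Tan L.-Y. (2021). On the power of adaptivity in statistical adversaries. arXiv:2111.10352.
- Blanc G. & Valiant G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Domingues O. D., Ménard P., Pirotta M., Kaufmann E. & Valko M. (2020). Kernel-based reinforcement learning: a finite-time analysis. arXiv:2004.05599.
- Farrell R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35.
- Fonteneau R., Murphy S., Wehenkel L. & Ernst D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*, PMLR 9, 217–224.
- Fonteneau R., Murphy S., Wehenkel L. & Ernst D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208.
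- Giegrich M., Oomen R. & Reisinger C. (2023). $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.
- Haußmann M., Çelikok M. M. & Kandemir M. (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
- Hodges J. L. & Lehmann E. L. (1963). Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 34.
- Madhow S., Qiao D., Yin M. & Wang Y.-X. (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- Mandel T., Liu Y.-E., Brunskill E. & Popović Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Marton K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32.
- Minsker S. (2023). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Mathematical Statistics and Learning*.
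- Russo D. & Zou J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Shah D. & Xie Q. (2018). Q-learning with nearest neighbors. arXiv:1802.03900.
- Sinclair S. R., Wang T., Jain G., Banerjee S. & Yu C. L. (2020). Adaptive discretization for model-based reinforcement learning. arXiv:2007.00717.
- Zhao P. & Lai L. (2023). Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
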